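# Sparse Consensus Matching: A Nearly Tight Trade-off between Time and Approximation under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case complexity of label-free client selection by Federated Sparse Consensus Matching (FedSCM). A server holds the predictions of $K$ client models on $n$ unlabeled samples with $C$ classes. When client weights are capped at $1/k$, FedSCM asks for the $k$ clients whose averaged predictions have minimum entropy. Its existing global guarantee assumes a Dirichlet noise model, and we determine what is achievable without one. For every integer $2\le r\le k/2$, we give a deterministic algorithm with $O(K^r nC)$ arithmetic operations and approximation ratio $(1+\ln k)/\ln r$. We then prove a nearly matching lower bound under the randomized Gap Exponential Time Hypothesis (Gap-ETH). For every $r\ge3$ and all sufficiently large $k$, no algorithm running in time $O((nKC)^r)$ attains ratio $\ln k/(\ln r+3\ln\ln r+A)$, where $A$ is a constant. This holds even for two classes and fully confident clients. Under this hypothesis, the best polynomial-time ratio is therefore $\Theta(\log k)$, and for each fixed ratio $\rho\geq 1$ the optimal exponent of the running time is $k^{1/\rho}$ up to a factor $O(\log^3 k)$.

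## 1 Introduction

In federated domain adaptation, a server builds a predictor for its own unlabeled data from models trained by many clients. Often only a few of these models are relevant to the server's domain. Since the server has neither labels nor client data, it must choose among the models by examining their predictions.

The paper *FedSCM: Federated Domain Adaptation via Sparse Consensus Matching*, cited below as [FedSCM], turns this choice into an optimization problem. It minimizes the average entropy of a weighted mixture of predictions, with a cap on each weight. The objective favors clients that are confident and agree with each other. It is also concave, so it has a sparse minimizer.

Concavity makes the program difficult to solve. For general inputs, Theorem 9 of [FedSCM] concerns only stationary points. Its Theorem 10 states a global guarantee, but assumes that each prediction mixes the true label distribution with independent Dirichlet noise. Clients that share an architecture or similar training data may well have correlated errors. It is therefore natural to ask how much of a global guarantee survives without the noise model.

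**Our Problem:** The server receives arbitrary predictions and must select $k$ clients. Exhaustive search examines about $K^k$ subsets. If the server can afford only about $K^r$ operations, with $r$ much smaller than $k$, how close can it come to the minimum entropy?

### 1.1 Our Contribution

We show that, under randomized Gap-ETH, the best ratio for large $k$ is $\ln k/\ln r$, up to a factor that tends to one as $r$ grows. Write $N=nKC$ for the input size.

**Approximation Guarantees:** Theorem 3 gives ratio $(1+\ln k)/\ln r$ with $O(K^rnC)$ operations, for $2\le r\le k/2$. It makes no assumption on the predictions. In particular, $O(K^2nC)$ operations give ratio $\log_2(ek)$ for $k\ge 4$.

**Lower Bounds:** Let $\rho\ge1$ and $\tau=k^{1/\rho}$. Ratio $\rho$ is attainable with $N^{O(\tau)}$ operations. Theorem 4 shows that, for large $\tau$, it requires time $N^{\Omega(\tau/\log^3\tau)}$ under randomized Gap-ETH. If also $\tau\ge\ln k$, it requires time $N^{\tau^{1-o(1)}}$ under the weaker randomized ETH. The hard instances have two classes and satisfy the full-rank condition of [FedSCM].

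**Hardness of Detecting Consensus:** These bounds come from a reduction (Theorem 6) that separates two extreme situations. In one, some $k$ clients use at most $t$ labels on every sample, where $t$ may be a constant independent of $k$. In the other, every set of at most $k$ clients uses, on average, nearly as many labels as it has members. As a by-product, under randomized Gap-ETH, Minimum $k$-Union has no $o(k)$-approximation in fixed-parameter time (Corollary 7).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the main results, Section 5 presents the reduction, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

We know of no earlier worst-case approximation guarantee or inapproximability result for the FedSCM program. The closest results come from three areas.

### 2.1 Information-Theoretic Clustering

Chaudhuri & McGregor (2008) give a logarithmic approximation for clustering distributions under the KL divergence. Cicalese, Laber & Murtinho (2019) give a polylogarithmic approximation for clustering by entropy impurity and prove APX-hardness. These problems partition all the input points, whereas FedSCM selects one small subset. Our algorithm uses the classical idea of guessing a few members of the optimal set (Inaba, Katoh & Imai, 1994). Ackermann, Blömer & Sohler (2010) apply that idea to the KL divergence when probabilities are bounded away from zero, a condition that excludes fully confident clients.

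### 2.2 Minimum $k$-Union

Minimum $k$-Union asks for $k$ sets from a given family whose union is smallest (Chlamtáč, Dinitz & Makarychev, 2017). Manurangsi, Rubinstein & Schramm (2021) rule out ratio $o(\sqrt k)$ in fixed-parameter time, already for sets of size two, under the Strongish Planted Clique Hypothesis. A gap in union size does not by itself give a gap in entropy. Clients that agree on most samples and all differ on the rest have a large union of (sample, label) pairs but small average entropy. We need to exclude even such partial agreement.

### 2.3 Parameterized Inapproximability

Our reduction starts from assignments to random subsets of constraints, as in Chalermsook et al. (2017) and Dinur & Manurangsi (2018). From the former we also borrow random deletion as a way to destroy small configurations. From the latter we borrow the idea that consistency between partial assignments is nearly transitive. We use local parity checks in the manner of Tanner (1981), a hypercube of samples like the partition systems of Feige (1998), and the product inequality for monotone families of Bollobás & Thomason (1987).

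In a constraint satisfaction problem, a solution takes one assignment per subset. In our problem it may take many similar assignments to the same subset. The new ingredients that handle this are two hash filters on all intersections of the subsets, and a doubling argument that analyzes them.

## 3 Notation

We write $[k]=\{1,\dots,k\}$, and $\Delta^{C-1}$ for the set of distributions on $[C]$. The entropy is $\mathbb H(\boldsymbol p)=\sum_c p_c\ln(1/p_c)$. Terms with a zero coefficient are taken to be zero. The server's dataset $\mathcal D$ has $n$ samples. On $\boldsymbol X\in\mathcal D$, client $i$ predicts $h_i(\boldsymbol X)\in\Delta^{C-1}$, with entries $h_i^{(c)}(\boldsymbol X)$.

A prediction is *hard* if it puts all its mass on one label. For a set $S$ of clients with hard predictions, $D(S)$ denotes the number of distinct labels predicted by members of $S$, averaged over the samples.

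Upper bounds count arithmetic operations, comparisons and logarithms. For hard predictions, our algorithm compares only logarithms of rationals with polynomially many bits, so its bit complexity is larger by a fixed polynomial factor. Lower bounds concern randomized algorithms that succeed with probability at least $2/3$. In the lower bounds $k$ is fixed, and the constant in a running time $O(N^r)$ may depend on $k$.

## 4 Approximating Sparse Consensus Matching

We set the sparsity parameter of [FedSCM] to $\gamma=1-1/k$, which is that paper's rule for selecting $k$ clients.

**Definition 1** (Sparse Consensus Matching). For $2\le k\le K$, the problem $\mathrm{SCM}_k$ is to minimize

$$F(S)=\frac1n\sum_{\boldsymbol X\in\mathcal D}\mathbb H\Big(\frac1k\sum_{i\in S}h_i(\boldsymbol X)\Big)$$

over $S\subseteq[K]$ with $|S|=k$. The minimum is denoted by $\mathrm{OPT}$. An algorithm has *ratio* $\rho$ if it returns $S$ with $F(S)\le\rho\cdot\mathrm{OPT}$.

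The original program ranges over weights $\boldsymbol\lambda\in\Delta^{K-1}$ with $\lambda_i\le1/k$. The vertices of this polytope are the uniform distributions on $k$-sets, and the objective is concave. The two programs therefore have the same minimum, and all our results apply to both.

Local optimality implies no finite ratio. Take one sample, $k$ clients predicting $(1,0)$, and $k$ clients predicting $(1/3,2/3)$. The uniform weights on the second group form a strict local minimum of positive value, while $\mathrm{OPT}=0$.

Our lower bounds use the following standard hypotheses. The first is Conjecture 2.5 of Chalermsook et al. (2017), and it implies the second.

**Assumption 2** (Exponential Time Hypotheses).

- *Randomized Gap-ETH: There are $\varepsilon,\delta_0>0$ such that, for 3-CNF formulas with $\nu$ variables and $m=O(\nu)$ clauses, no randomized $O(2^{\delta_0\nu})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates more than $\varepsilon m$ clauses.*
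- *Randomized ETH: There is $\delta_0>0$ such that no randomized $O(2^{\delta_0\nu})$-time algorithm decides 3-SAT on $\nu$ variables.*

### 4.1 Guarantee of Approximation

Algorithm 1 tries every tuple $T$ of $r-1$ clients. It scores each client $i$ by its cross-entropy against the mixture of $T$ *and $i$ itself*. Up to an additive constant, this score is the derivative of the FedSCM objective with respect to $\lambda_i$ at that mixture. Including $i$ keeps the score finite when $i$ predicts a label that no member of $T$ predicts.

---

**Algorithm 1:** Seeded Consensus Matching

**Input:** the predictions, $k$, and an integer $r\ge 2$

**for** each $T=(j_1,\dots,j_{r-1})\in[K]^{r-1}$ **do**

1. For every $i\in[K]$, compute
$$\psi_T(i)=\frac1n\sum_{\boldsymbol X\in\mathcal D}\sum_{c=1}^C h_i^{(c)}(\boldsymbol X)\,\ln\frac{r}{h_i^{(c)}(\boldsymbol X)+\sum_{l<r}h_{j_l}^{(c)}(\boldsymbol X)}.$$
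2. Let $S_T$ consist of the $k$ clients with the smallest scores.

**Output:** the set $S_T$ that minimizes $F(S_T)$

---

**Theorem 3** (Approximation Guarantee). *For integers $2\le r\le k/2$, Algorithm 1 uses $O(K^rnC)$ operations and has ratio $(1+\ln k)/\ln r$ on every instance of $\mathrm{SCM}_k$. Consequently, every ratio $\rho\ge1$ is attainable with $O(K^{8\tau}nC)$ operations, where $\tau=k^{1/\rho}$.*

The proof is in Appendix A. It shows that the average score bounds the objective up to the stated factor, whatever the seed $T$. It then shows that a random seed from an optimal set gives that set an expected average score of at most $\mathrm{OPT}$.

### 4.2 Lower Bounds on Running Time

**Main Result:** Under randomized Gap-ETH, the exponent in Theorem 3 can be improved by at most a polylogarithmic factor.

**Theorem 4** (Running Time Needed for Ratio $\rho$). *Fix an integer $k$ and a real $\rho\ge1$, and let $\tau=k^{1/\rho}$.*

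1. *Under randomized Gap-ETH, there are constants $c_0,\tau_0>0$, independent of $k$ and $\rho$, with the following property. If $\tau\ge\tau_0$, then no algorithm for $\mathrm{SCM}_k$ has ratio $\rho$ and running time $O(N^{c_0\tau/\ln^3\tau})$.*
2. *Under randomized ETH, for every $\delta\in(0,1)$ there is $\tau_\delta$, independent of $k$ and $\rho$, with the following property. If $\tau\ge\max\{\tau_\delta,\ln k\}$, then no algorithm for $\mathrm{SCM}_k$ has ratio $\rho$ and running time $O(N^{\tau^{1-\delta}})$.*

*Both statements hold even when $C=2$, all predictions are hard, $n\ge K$, and the $nC\times K$ matrix of predictions has full column rank.*

**Corollary 5** (Ratio Attainable in Time $N^r$). *Under randomized Gap-ETH there is a constant $A$ such that, for all $r\ge3$ and $k\ge e^A r\ln^3r$, no $O(N^r)$-time algorithm for $\mathrm{SCM}_k$ has ratio*

$$\frac{\ln k}{\ln r+3\ln\ln r+A}.$$

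*In particular, ratio $o(\log k)$ is impossible in time $f(k)N^{O(1)}$, for any function $f$. Under randomized ETH, ratio $\ln k/\ln\ln k$ is impossible in such time.*

The proofs are in Appendix C. As an example, ratio $2$ is attainable with $N^{O(\sqrt k)}$ operations, and under randomized Gap-ETH it requires time $N^{\Omega(\sqrt k/\log^3k)}$.

**Scope and Limitations.** The lower bounds are worst-case statements. The instances do not follow the Dirichlet model, so they do not conflict with guarantees under that model. The constants are large, and Theorem 4 says nothing about values such as $k=5$. The optimum of the two-class instances is small, so the theorem concerns multiplicative error only. A factor $O(\log^3\tau)$ remains between the upper and lower exponents.

## 5 End-to-End Reduction

A *system of width $w$* is a list of constraints on Boolean variables. Each constraint reads at most $w$ variables and is given by its truth table.

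**Theorem 6** (Consensus Gap). *Fix $\varepsilon\in(0,1)$, $\beta\in(0,1/2]$, and integers $k\ge t\ge4/\varepsilon^2$. Put*

$$L=\lceil10^5\beta^{-1}\ln^2t\rceil,\qquad s=\lfloor t/L\rfloor,$$

*and assume $s\ge2$. Consider a system of width $w$ with $m\ge t^2\ln k$ constraints, where $mw$ is sufficiently large in terms of $k$. A randomized algorithm, running in time $2^{O(mw/s)}$ with an absolute constant in the exponent, outputs a list of instances with hard predictions and $t^k$ samples. With probability at least $0.9$, the following hold.*

- *(Completeness) If the system is satisfiable, then some instance has $k$ clients that predict at most $t$ distinct labels on every sample.*
- *(Soundness) If every assignment violates at least $\varepsilon m$ constraints, then in every instance, every nonempty set $S$ of at most $k$ clients satisfies*
$$D(S)\ge1+(1-\beta)(|S|-1).\tag{1}$$

Let $\mu$ be the law of a random subset of $[k]$ that contains each element independently with probability $1/t$. We call the elements of $[k]$ *slots*. The construction has four steps.

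**Step 1: Assign Constraints to Slots.** Give each constraint to each slot independently with probability $1/s$. If some slot receives more than $2m/s$ constraints, output the empty list.

**Step 2: Assign Variables to Slots.** Delete the variables that no constraint reads. Add dummy variables until their total number $M$ is the least multiple of $s^k$ that is at least $mw$. Distribute the strings of $[s]^k$ evenly among the variables. For a variable $j$, let $Z_j\subseteq[k]$ be the set of positions where its string equals $1$. Let $z_j$ be the union of $Z_j$ and the set of slots having a constraint that reads $j$. For nonempty $u\subseteq[k]$, define

$$U_u=\{j: u\subseteq z_j\}.$$

Thus $U_u$ is the set of variables known to every slot in $u$. We have $U_{u\cup v}=U_u\cap U_v$ and $|U_{\{i\}}|\le3M/s$.

**Step 3: Filter the Local Assignments.** A *candidate* is a pair $a=(i_a,\sigma_a)$, where $i_a$ is a slot and $\sigma_a\in\mathbb F_2^{U_{\{i_a\}}}$ satisfies the constraints of that slot. For each nonempty $u$, put $\ell_u=\lceil M\mu(u)/s\rceil$. Independently draw a uniformly random linear map $A_u$ and a uniformly random function $G_u$, both from $\mathbb F_2^{U_u}$ to $\mathbb F_2^{\ell_u}$.

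We build one instance for every choice of targets $y_u,y'_u\in\mathbb F_2^{\ell_u}$, one pair for each $u$. Its clients are the candidates $a$ with

$$A_u(\sigma_a|_{U_u})=y_u\quad\text{and}\quad G_u(\sigma_a|_{U_u})=y'_u\qquad\text{for all }u\ni i_a.$$

Instances with fewer than $k$ clients are discarded.

**Step 4: Define the Predictions.** The samples are the maps $x:[k]\to[t]$. On sample $x$, client $a$ predicts the label

$$\big(x(i_a),\ \sigma_a|_{U_u}\big),\qquad\text{where }u=x^{-1}(x(i_a)).$$

On each sample, the labels in use are renumbered as elements of $[K]$.

The analysis is in Appendix B. The linear maps ensure that two clients that disagree somewhere also disagree on most intersections $U_u$. Suppose that the system is far from satisfiable and that a minimal set $S$ violates (1). We show that the group of clients in $S$ agreeing with a given client on $U_u$ keeps doubling as random slots are added to $u$. The set $S$ then has a very short description, and sets with short descriptions do not survive the random functions $G_u$.

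**Corollary 7** (Minimum $k$-Union). *Under randomized Gap-ETH, Minimum $k$-Union has no $o(k)$-approximation in time $f(k)$ times a polynomial in the input size, for any function $f$.*

This is tight, because choosing the $k$ smallest sets gives ratio $k$.

## 6 Conclusions

We have determined, nearly tightly and under randomized Gap-ETH, how far the optimization guarantees of FedSCM extend beyond a noise model. A logarithmic ratio is always attainable with $O(K^2nC)$ operations, and polynomial time cannot improve its order. A fixed ratio $\rho$ costs an exponent of $k^{1/\rho}$, up to a polylogarithmic factor. It remains open to remove that factor, and to decide whether the $\Omega(\log k)$ bound follows from ETH or from $\mathrm{P}\ne\mathrm{NP}$.

## References

- [FedSCM] *FedSCM: Federated Domain Adaptation via Sparse Consensus Matching.* Manuscript.
- M. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 2010.
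- B. Bollobás, A. Thomason. Threshold functions. *Combinatorica*, 1987.
- P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*, 2017. arXiv:1708.04218.
- K. Chaudhuri, A. McGregor. Finding metric structure in information theoretic clustering. *COLT*, 2008.
- E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*, 2017.
- F. Cicalese, E. Laber, L. Murtinho. New results on information theoretic clustering. *ICML*, 2019.
- I. Dinur, P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.
- V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Almost optimal time lower bound for approximating parameterized clique, CSP, and more, under ETH. arXiv:2404.08870, 2024.
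- M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.
- P. Manurangsi, A. Rubinstein, T. Schramm. The strongish planted clique hypothesis and its consequences. *ITCS*, 2021.
- R. M. Tanner. A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, 1981.

## A Proofs for the Approximation Guarantee

**Lemma 8.** *Let $2\le r\le k/2$ and $\theta=(1+\ln k)/\ln r$. For all $p\in(0,1]$ and $q\in[0,1]$,*

$$\Big(\frac{(r-1)q+\min\{1,kp\}}{r}\Big)^{\theta}\le p\,e^{q/p-1}.$$

*Proof.* We first check that $\theta(r-1)\le k$. Since $k/(1+\ln k)$ is increasing, it suffices to take $k=2r$. The claim then reads $(r-1)(1+\ln2)\le(r+1)\ln r$, which follows from $\ln r\ge2(r-1)/(r+1)$.

Since $r^\theta=ek$, the lemma is equivalent to

$$\big((r-1)q+\min\{1,kp\}\big)^\theta\le kp\,e^{q/p}.$$

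If $kp\le1$, the left side equals $(kp)^\theta\big(1+\frac{(r-1)q}{kp}\big)^\theta$. This is at most $kp\,e^{q/p}$, because $\theta\ge1$ and $\theta(r-1)\le k$.

If $kp>1$ and $q\le1/k$, the inequality follows from the case $p=1/k$, because $pe^{q/p}$ is nondecreasing in $p$ for $p\ge q$.

If $kp>1$ and $q>1/k$, the right side is at least $ekq$, because $e^x\ge ex$. The left side is $(1+(r-1)q)^\theta$, a convex function of $q$. It is at most $e$ at $q=1/k$ and equals $ek$ at $q=1$. Hence it is at most $ekq$ on $[1/k,1]$. $\square$

*Proof of Theorem 3.* There are $K^{r-1}$ seeds, and each takes $O(KnC)$ operations.

Fix a seed $T$, a $k$-set $S$, and a sample, which we omit from the notation. Let $\boldsymbol p$ and $\boldsymbol q$ be the mean predictions of $S$ and $T$. For $i\in S$ we have $h_i^{(c)}\le\min\{1,kp_c\}$. Whenever $h_i^{(c)}>0$, Lemma 8 therefore gives

$$\theta\ln\frac{r}{(r-1)q_c+h_i^{(c)}}\ \ge\ \ln\frac1{p_c}+1-\frac{q_c}{p_c}.$$

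Multiply by $h_i^{(c)}/k$ and sum over $i\in S$ and $c$. The right side becomes $\mathbb H(\boldsymbol p)+1-\sum_{c:p_c>0}q_c\ge\mathbb H(\boldsymbol p)$. Averaging over the samples yields

$$F(S)\le\frac{\theta}{k}\sum_{i\in S}\psi_T(i).\tag{2}$$

Now draw $j_1,\dots,j_r$ independently and uniformly from an optimal set $S^*$. By the symmetry of the $r$ draws, and then by concavity,

$$\mathbb E\,\psi_{(j_1,\dots,j_{r-1})}(j_r)=\frac1n\sum_{\boldsymbol X\in\mathcal D}\mathbb E\,\mathbb H\Big(\frac1r\sum_{l=1}^r h_{j_l}(\boldsymbol X)\Big)\le F(S^*).$$

So some seed $T$ satisfies $\frac1k\sum_{i\in S^*}\psi_T(i)\le\mathrm{OPT}$. The average score of $S_T$ is no larger, and (2) gives $F(S_T)\le\theta\cdot\mathrm{OPT}$.

For the last claim, take $r=\lceil e\tau\rceil$. Then $\rho\ln r\ge\rho+\ln k\ge1+\ln k$. If $r\le k/2$, use Algorithm 1. Otherwise $k<2r\le8\tau$, and exhaustive search suffices. $\square$

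## B Proofs for the Reduction

This appendix proves Theorem 6. Stage I establishes three properties of the random choices. Stage II derives soundness from them.

The number of instances is at most $2^{2\sum_u\ell_u}\le2^{2M/s+2^{k+1}}$. There are at most $k2^{3M/s}$ candidates, and each hash function has a domain of size at most $2^{3M/s}$. Each truth table has size $2^w\le2^{M/s}$. For large $mw$, the running time is therefore $2^{O(mw/s)}$.

For completeness, let $\sigma$ satisfy the system, and suppose that Step 1 does not halt. Consider the instance whose targets are the hash values of the restrictions of $\sigma$. It contains the $k$ clients $(i,\sigma|_{U_{\{i\}}})$, $i\in[k]$. On sample $x$, the label of such a client is determined by $x(i)$, so at most $t$ labels occur.

We use the following notation. Let $V_h$ be the union of $h$ independent samples from $\mu$. Let $Z$ contain each slot independently with probability $1/s$. This is also the law of $Z_j$ for a uniformly random variable $j$. For $h\le L$ we have $h/t\le1/s$, so $V_h$ and $Z$ can be coupled with $V_h\subseteq Z$. Put

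$$R=\lceil4s\ln t\rceil,\qquad B=2\lceil32/\beta\rceil,\qquad d=\lceil8\log_2t\rceil.$$

Then $R\le5s\ln t$, $B\le66/\beta$ and $d\le13\ln t$. The choice of $L$ gives

$$R\le\frac{\beta t}{4},\qquad dB\le\frac{L}{64\ln t},\qquad d^2B\le L.\tag{3}$$

Two clients $a,a'$ *conflict* if they differ somewhere on $U_{\{i_a,i_{a'}\}}$. Distinct clients in the same slot always conflict.

For a set $S$ of candidates, let $D_S(u)$ be the number of distinct restrictions $\sigma_a|_{U_u}$ among the $a\in S$ with $i_a\in u$. Set $D_S(\emptyset)=0$. For a uniformly random sample $x$, each of the $t$ fibers of $x$ has law $\mu$. Hence

$$D(S)=t\,\mathbb E\,D_S(V_1).\tag{4}$$

**Stage I: Properties of the random choices.**

**Lemma 9** (Coverage). *With probability at least $0.99$, Step 1 does not halt, and any $R$ slots together miss fewer than $\varepsilon m$ constraints.*

*Proof.* By Hoeffding's inequality, a given slot receives more than $2m/s$ constraints with probability at most $e^{-2m/s^2}$. A given set of $R$ slots misses each constraint independently with probability $(1-1/s)^R\le t^{-4}\le\varepsilon/2$. It therefore misses at least $\varepsilon m$ constraints with probability at most $e^{-\varepsilon^2m/2}\le k^{-2t}$. Since $R\le t$, the total failure probability is at most $k^{1-2t^2/s^2}+k^{-t}<0.01$. $\square$

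In the next two lemmas, Steps 1 and 2 are fixed, and $o(1)$ refers to $M\to\infty$ with $k$ fixed.

**Lemma 10** (Conflicts Persist). *With probability $1-o(1)$, the following hold for every instance and every pair of conflicting clients $a,a'$ in it. Write $J=\{i_a,i_{a'}\}$.*

1. *For $0\le h\le L/(64\ln t)$, the two clients agree on $U_{J\cup V_h}$ with probability at most $1/8$.*
2. *At most $R$ slots contain a client that conflicts with neither $a$ nor $a'$.*

*Proof.* We first show that the following holds with probability $1-o(1)$. For every $J$ of size one or two, and every nonzero $\xi\in\mathbb F_2^{U_J}$ with $A_u(\xi|_{U_u})=0$ for all $u\supseteq J$,

$$\Pr_Z\big[\xi|_{U_{J\cup Z}}\ne0\big]\ge t^{-4}.\tag{5}$$

For nonzero $\xi$, let $\mathcal F(\xi)=\{u\supseteq J:\xi|_{U_u}\ne0\}$. This family contains $J$ and is closed under passing to subsets that contain $J$. Fix any family $\mathcal F$ of supersets of $J$ with these two properties, and put

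$$Q=\Pr[J\cup Z\in\mathcal F],\qquad q_h=\Pr[J\cup V_h\in\mathcal F].$$

If $gh\le L$, then $Z$ can be coupled to contain $g$ independent copies of $V_h$. By downward closure,

$$Q\le q_h^{\,g}.\tag{6}$$

Suppose that $Q<t^{-4}$. By (6) with $g=4$ and $h=1$,

$$Q=Q^{1/4}Q^{3/4}\le q_1t^{-3}\le \frac{q_1}{2st^2}.$$

If $\mathcal F(\xi)=\mathcal F$ and $\xi_j=1$, then $z_j\in\mathcal F$, and hence $J\cup Z_j\in\mathcal F$. Exactly $MQ$ variables have the latter property. So at most $2^{MQ}$ vectors $\xi$ have $\mathcal F(\xi)=\mathcal F$. Each is annihilated by all the maps $A_u$, $u\supseteq J$, with probability

$$2^{-\sum_{u\in\mathcal F}\ell_u}\le2^{-M\mu(\mathcal F)/s}\le2^{-Mq_1/(st^2)},$$

where we used $\mu(\mathcal F)=t^{-|J|}q_1$. The expected number of annihilated vectors is thus at most $2^{-Mq_1/(2st^2)}$. Moreover, $q_1\ge\Pr[V_1=\emptyset]\ge2^{-k}$. The number of pairs $(J,\mathcal F)$ depends only on $k$, so a union bound proves (5).

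Now let $\xi$ be the difference of $\sigma_a$ and $\sigma_{a'}$ on $U_J$. It is nonzero. Both clients meet the same linear targets, so (5) applies.

Part 1 is trivial for $h=0$. For $h\ge1$, apply (6) to $\mathcal F(\xi)$ with $g=\lfloor L/h\rfloor\ge32\ln t$. This gives $q_h\ge t^{-4/g}\ge e^{-1/8}\ge7/8$.

For Part 2, let $Y$ be the set of slots in question. If $i\in Y$, then $a$ and $a'$ agree on $U_{J\cup\{i\}}$, since both agree there with the same client in slot $i$. Therefore $t^{-4}\le\Pr[Z\cap Y=\emptyset]\le e^{-|Y|/s}$, which gives $|Y|\le R$. $\square$

**Lemma 11** (Surviving Sets Have Long Descriptions). *With probability $1-o(1)$, every set $S$ of at most $k$ clients in every instance satisfies*

$$\frac1M\sum_{j}D_S(z_j)\ \ge\ \frac1s\Big(\frac{D(S)}{t}-2\Big).\tag{7}$$

*Proof.* Consider an ordered set $S$ of at most $k$ candidates. Its *pattern* records their slots and, for each $u$, which of the candidates with slots in $u$ agree on $U_u$. The number of patterns depends only on $k$. By (4), the pattern determines both sides of (7).

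Fix a pattern that violates (7). Variable $j$ is assigned exactly by the candidates with slots in $z_j$, and $j\in U_{z_j}$ whenever $z_j\ne\emptyset$. The values given to $j$ can therefore be chosen in at most $2^{D_S(z_j)}$ ways. So at most $2^{\sum_jD_S(z_j)}$ ordered sets have this pattern.

There are at most $2^{M/s+2^k}$ choices of the targets $(y'_u)_u$. The values of $G_u$ at distinct inputs are independent. A fixed set thus meets fixed targets with probability

$$2^{-\sum_u\ell_uD_S(u)}\le2^{-MD(S)/(st)}.$$

Because (7) fails, the product of these three bounds is at most $2^{2^k-M/s}$. A union bound over the patterns completes the proof. $\square$

**Stage II: Soundness.** For large $M$, the conclusions of Lemmas 9–11 hold together with probability at least $0.9$. Assume that they do, and that every assignment violates at least $\varepsilon m$ constraints. Pairwise non-conflicting clients extend to a common assignment that satisfies all their constraints. By Lemma 9,

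$$\text{pairwise non-conflicting clients occupy fewer than }R\text{ slots.}\tag{8}$$

Suppose that soundness fails in some instance, and let $S$ be a smallest nonempty set in it that violates (1). Then $2\le|S|\le k$. For $a\in S$ and $v\subseteq[k]$, define

$$S_v(a)=\big\{a'\in S:\ i_{a'}\in v\cup\{i_a\},\text{ and }a'\text{ agrees with }a\text{ on }U_{v\cup\{i_a\}}\big\}.$$

This set contains $a$ and grows with $v$. It follows from the definition that

$$a'\in S_u(a)\quad\Longrightarrow\quad S_v(a')\subseteq S_{u\cup v}(a).\tag{9}$$

By minimality, $D(S)-D(S\setminus\{a\})<1-\beta$ for every $a\in S$. The left side is the fraction of samples on which no other member of $S$ shares the label of $a$. For a random sample, the fiber containing $i_a$ is distributed as $V_1\cup\{i_a\}$. Hence

$$\Pr\big[|S_{V_1}(a)|\ge2\big]>\beta\qquad\text{for every }a\in S.\tag{10}$$

Minimality and $\beta\le1/2$ also give

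$$D(S)\ge D(S\setminus\{a\})\ge1+\tfrac12(|S|-2)=|S|/2.\tag{11}$$

**Lemma 12** (Splitting). *For every $a\in S$, the set $S_{V_B}(a)$ contains two conflicting clients with probability at least $7/8$.*

*Proof.* Suppose first that $S_{V_1}(a)$ contains a client conflicting with $a$ with probability at least $\beta/2$. Then $S_{V_B}(a)$ contains such a client with probability at least $1-e^{-B\beta/2}\ge7/8$.

Otherwise, let $Y$ be the set of slots other than $i_a$ that contain a member of $S$ not conflicting with $a$. By (10), $V_1$ meets $Y$ with probability greater than $\beta/2$. Thus $|Y|>\beta t/2\ge2R$, by (3). For each $i\in Y$, choose one such member $a_i$. Note that $a_i\in S_v(a)$ whenever $i\in v$.

Call $i\in Y$ *calm* if $a_i$ conflicts with fewer than $|Y|/4$ of the chosen clients. If $i$ and $i'$ are calm, then more than $|Y|/2>R$ chosen clients conflict with neither $a_i$ nor $a_{i'}$. By Lemma 10(2), $a_i$ and $a_{i'}$ do not conflict. By (8), there are fewer than $R<|Y|/2$ calm slots.

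Write $V_B$ as the union of two independent copies of $V_{B/2}$. Each copy misses a given set of at least $|Y|/4$ slots with probability at most $e^{-B|Y|/(8t)}\le e^{-4}$. So, with probability at least $1-2e^{-4}\ge7/8$, the first copy contains a slot $i\in Y$ that is not calm, and the second contains a slot $i'\in Y$ such that $a_{i'}$ conflicts with $a_i$. $\square$

**Lemma 13** (Doubling). *We have $|S|\ge t^4$, and $\mathbb E\big[1/|S_Z(a)|\big]\le2t^{-4}$ for every $a\in S$.*

*Proof.* For $0\le g\le d$, let

$$\Psi_g=\min_{a\in S}\ \mathbb E\log_2\min\big\{|S_{V_{gB}}(a)|,\,2^g\big\}.$$

Then $\Psi_0=0$. We claim that $\Psi_g\ge\Psi_{g-1}+3/4$ for $1\le g\le d$.

Fix $a$ and write $V_{gB}=u\cup v$, where $u$ and $v$ are independent copies of $V_B$ and $V_{(g-1)B}$. Put $W=\min\{|S_{u\cup v}(a)|,2^g\}$ and condition on $u$. Since $S_{u\cup v}(a)\supseteq S_v(a)$, we always have $\mathbb E_v\log_2W\ge\Psi_{g-1}$.

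Suppose now that $S_u(a)$ contains conflicting clients $a'$ and $a''$, chosen as a function of $u$. Put

$$W'=\min\{|S_v(a')|,2^{g-1}\},\qquad W''=\min\{|S_v(a'')|,2^{g-1}\}.$$

By (9), $W\ge\max\{W',W''\}\ge\sqrt{W'W''}$. If $S_v(a')$ and $S_v(a'')$ are disjoint, then

$$W\ge W'+W''\ge2\sqrt{W'W''}.$$

If the two sets intersect, then $a'$ and $a''$ agree on $U_{v\cup\{i_{a'},i_{a''}\}}$. By Lemma 10(1) and (3), this has probability at most $1/8$. Hence

$$\mathbb E_v\log_2W\ \ge\ \tfrac12\mathbb E_v\log_2W'+\tfrac12\mathbb E_v\log_2W''+\tfrac78\ \ge\ \Psi_{g-1}+\tfrac78.$$

By Lemma 12, this case occurs with probability at least $7/8$ over $u$. Since $(7/8)^2>3/4$, the claim follows.

For every $a$, the variable $\log_2\min\{|S_{V_{dB}}(a)|,2^d\}$ thus lies in $[0,d]$ and has mean at least $3d/4$. It is therefore at least $d/2$ with probability at least $1/2$. In that event $|S_{V_{dB}}(a)|\ge2^{d/2}\ge t^4$, and in particular $|S|\ge t^4$.

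By (3), $Z$ can be coupled to contain $d$ independent copies of $V_{dB}$. So $\Pr[|S_Z(a)|<t^4]\le2^{-d}\le t^{-4}$, which gives the bound on the expectation. $\square$

We can now finish the proof of Theorem 6. For $i_a\in u$, the sets $S_u(a)$ are exactly the classes counted by $D_S(u)$. Since $z_j\supseteq Z_j$, Lemma 13 gives

$$\frac1M\sum_jD_S(z_j)=\sum_{a\in S}\frac1M\sum_j\frac{\mathbf 1\{i_a\in z_j\}}{|S_{z_j}(a)|}\le\sum_{a\in S}\mathbb E\frac1{|S_Z(a)|}\le\frac{2|S|}{t^4}.$$

On the other hand, (7), (11) and $|S|\ge t^4\ge8t$ give

$$\frac1M\sum_jD_S(z_j)\ge\frac1s\Big(\frac{|S|}{2t}-2\Big)\ge\frac{|S|}{4t^2}.$$

These bounds contradict each other, because $t^2>8$. This proves soundness. $\square$

## C Proofs for the Lower Bounds

**Lemma 14** (Reduction to Two Classes). *Let $n_0=t^k$. Each instance from Theorem 6 can be converted in polynomial time into a two-class instance with hard predictions, $n=(n_0+1)K$ samples, and a prediction matrix of full column rank. If the original instance has the completeness property, then $n\cdot\mathrm{OPT}\le n_0(2+\ln t)$. If it has the soundness property, then $n\cdot\mathrm{OPT}\ge n_0(1-\beta)\ln k$.*

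*Proof.* Create a sample $(x,c)$ for each old sample $x$ and each $c\in[K]$. A client predicts class $1$ on it exactly when its label on $x$ was $c$. For each client, add one further sample on which only that client predicts class $1$. These last samples give an identity submatrix, so the column rank is full.

Write $H_2(p)=\mathbb H((p,1-p))$. We have $p\ln(1/p)\le H_2(p)\le p\ln(1/p)+p$. For a $k$-set $S$, let $\boldsymbol p_x$ be the distribution of its labels on $x$. Then

$$nF(S)=\sum_{x,c}H_2(p_{x,c})+kH_2(1/k).$$

Since $kH_2(1/k)\le1+\ln k\le n_0$, it follows that

$$\sum_x\mathbb H(\boldsymbol p_x)\le nF(S)\le\sum_x\mathbb H(\boldsymbol p_x)+2n_0.$$

For the set given by completeness, $\mathbb H(\boldsymbol p_x)\le\ln t$ for every $x$. This proves the upper bound.

For the lower bound, suppose that $S$ uses $D_x$ labels on $x$, with multiplicities $k_1,\dots,k_{D_x}$. By convexity on $[1,k]$, $k_l\ln k_l\le\frac{k_l-1}{k-1}\,k\ln k$. Therefore

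$$\mathbb H(\boldsymbol p_x)=\ln k-\frac1k\sum_lk_l\ln k_l\ \ge\ \frac{D_x-1}{k-1}\ln k.$$

Summing over $x$ and applying (1) completes the proof. $\square$

The bound under ETH uses the following unconditional result. It is Theorem 1.8 of Guruswami et al. (2024), whose formal version is their Theorem 4.2.

**Theorem 15** (Guruswami, Lin, Ren, Sun & Wu). *For every sufficiently large parameter $\kappa$, and $\nu$ large relative to $\kappa$, 3-SAT instances of size $\nu$ have a constant-query PCP verifier with perfect completeness and soundness $1/2$. The verifier uses $(1+o(1))\log_2\kappa$ random bits, an alphabet $\Sigma$ of size $2^{\nu/\kappa^{1-o(1)}}$, and time $\mathrm{poly}(|\Sigma|,\nu)$. Here $o(1)$ refers to $\kappa\to\infty$.*

*Proof of Theorem 4.* Let $\varepsilon$ be the Gap-ETH constant in Part 1, and let $\varepsilon=1/2$ in Part 2. Take

$$\beta=1/\ln\tau,\qquad t=\lfloor\tau/21\rfloor.$$

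For large $\tau$, these parameters meet the conditions of Theorem 6, and $s=\Omega(\tau/\ln^3\tau)$. Since $21>e^3$,

$$\rho(2+\ln t)<\rho(\ln\tau-1)=(1-\beta)\ln k.\tag{12}$$

Suppose that an algorithm has ratio $\rho$ and running time $O(N^r)$, with $r\ge1$, on the restricted instances of the theorem. Given a system, apply Theorem 6 and Lemma 14, and run the algorithm twice on every resulting instance. Accept if some returned $k$-set has $nF(S)/n_0$ below the midpoint of the two outer terms of (12). The gap in (12) is a fixed positive number, so bounded precision suffices for this test.

With probability at least $0.9\cdot\frac89>\frac23$, this procedure correctly distinguishes satisfiable systems from those in which every assignment violates at least $\varepsilon m$ constraints. Its running time is

$$2^{O(rmw/s)},\tag{13}$$

with an absolute constant in the exponent, once $mw$ is large.

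For Part 1, apply the procedure to a 3-CNF formula, so that $w=3$ and $m=O(\nu)$. Formulas too small for Theorem 6 are solved directly. With $r=c_0\tau/\ln^3\tau$, the time (13) is $2^{O(c_0\nu)}$. Choose $c_0$ small enough that this is $O(2^{\delta_0\nu})$, and then $\tau_0$ large enough that $r\ge1$. This contradicts randomized Gap-ETH.

For Part 2, the sparsification lemma of Impagliazzo, Paturi and Zane lets us assume that the formula has $O(\nu)$ clauses. Apply Theorem 15 with $\kappa=\lceil\tau^3\rceil$. Write the proof symbols in binary, and create one constraint for each random string of the verifier. After repeating all constraints equally often if necessary, we obtain a system with

$$\kappa\le m\le\kappa^{1+o(1)},\qquad w=O(\nu/\kappa^{1-o(1)}).$$

Since $\tau\ge\ln k$, we have $m\ge t^2\ln k$. Also $mw\le\nu\tau^{o(1)}$. The system is built in time $2^{O(w)}\mathrm{poly}(\nu)$. With $r=\tau^{1-\delta}$, the total time is at most $2^{\nu\tau^{-\delta+o(1)}}$ for large $\nu$. This is $O(2^{\delta_0\nu})$ once $\tau$ is large, which contradicts randomized ETH. $\square$

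*Proof of Corollary 5.* Put $\tau=e^Ar\ln^3r$ and $\rho=\ln k/\ln\tau\ge1$. Since $r\ge3$, we have $\ln\tau\le(A+4)\ln r$. For a large enough constant $A$, it follows that $\tau\ge\tau_0$ and

$$\frac{c_0\tau}{\ln^3\tau}\ge\frac{c_0e^A}{(A+4)^3}\,r\ge r.$$

Theorem 4(1) gives the first claim. An $f(k)N^{O(1)}$-time algorithm runs in time $O(N^r)$ for every fixed $k$, with $r$ independent of $k$. If its ratio were $o(\log k)$, it would violate the first claim for large $k$. Finally, $\rho=\ln k/\ln\ln k$ corresponds to $\tau=\ln k$, so the last claim follows from Theorem 4(2) with $\delta=1/2$. $\square$

*Proof of Corollary 7.* Apply Theorem 6 to a 3-CNF formula with $\beta=1/2$, and represent each client by the set of its $n_0=t^k$ pairs (sample, label). The union of the sets of the clients in $S$ has size $n_0D(S)$. In the completeness case, some instance has $k$ sets whose union has size at most $n_0t$. In the soundness case, every union of $k$ sets has size greater than $n_0k/2$.

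Suppose that an $o(k)$-approximation runs in time $f(k)$ times a polynomial of degree $r\ge1$. Choose $t$ large enough that the time (13) is $O(2^{\delta_0\nu})$. Then choose $k\ge t$ large enough that the ratio is at most $k/(2t)$. Running the algorithm twice on every instance distinguishes the two cases, which contradicts randomized Gap-ETH. $\square$
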